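# Least Ambiguous Class Representations: The Regular Simplex and a Sharp Factor of 1/α

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Angle-based set-valued classifiers represent $k$ classes by the vertices of a regular simplex. Under Gaussian noise, this representation is now known to be optimal for predicting a single label. We ask whether it also gives the least ambiguous prediction sets when every class has noncoverage rate at most $\alpha\le 1/2$. It does for half-space acceptance regions once the signal is moderately strong, but it does not in general. Let $\beta$ be the smallest probability that a valid acceptance region can have under pure noise. We prove that every representation and every classifier have ambiguity at least $\alpha k\beta$, and that the constant $\alpha$ is best possible. We also find the strong-signal asymptotics, uniformly in $k$, of the optimal ambiguity and of the Bayes ambiguity of the simplex. Their ratio rises from $1$ to $1/\alpha$ along an explicit curve. With many classes, the optimum is approached by making groups of classes indistinguishable.

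**KEYWORDS:** Acceptance regions; Angle-based classification; Ehrhard's inequality; List decoding; Weak simplex conjecture

## 1. Introduction

When a wrong decision is costly, a classifier may be asked for a short list of plausible labels. A natural specification is that the list covers each class with probability at least $1-\alpha$ and has small expected length, or *ambiguity* (Lei 2014; Sadinle, Lei, and Wasserman 2019). How short the list can be depends both on the decision rule and on how the classes are arranged in the space where the rule operates.

The set-valued support vector machine of Wang and Qiao (2022) makes a definite choice of arrangement. Following the angle-based method of Zhang and Liu (2014), it steers the discriminant vector of class $j$ toward the vertex $\boldsymbol w_j$ of a regular simplex. Deep networks often reach the same arrangement on their own (Papyan, Han, and Donoho 2020). The choice comes from single-label classification, and to our knowledge it has not been asked whether it is right when the goal is small ambiguity.

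In this article, we answer that question for a discriminant vector that equals a class mean of bounded length plus Gaussian noise. We show that the simplex is exactly optimal for half-space regions when the signal is moderately strong. For unrestricted regions it can lose a factor arbitrarily close to $1/\alpha$, and it never loses more than that factor plus one label. The last statement follows from our main result, a sharp lower bound on ambiguity that holds in every dimension, for every number of classes and at every signal strength.

The closest related problem is the weak simplex conjecture, which says that the simplex maximizes single-label accuracy among means of equal length. It was proved by Mulgund (2026a); see Su et al. (2026) for the equality cases and Mulgund (2026b) for extensions. Steiner (1994) showed that the conclusion fails if only the average squared length is constrained. Our results show that its set-valued analogue fails even with equal lengths, and they determine by how much.

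A second related problem is decoding with lists of variable size, whose error exponents were studied by Forney (1968) and Viterbi (1969). The effect found here is a constant factor, which exponents do not detect. The finer converse method of Polyanskiy, Poor, and Verdú (2010, 2011) applies to lists of bounded size. Its direct adaptation to expected size falls short of our bound by an unbounded factor (Section 3.3).

Section 2 reviews Bayes acceptance regions, and Section 3 formulates the problem. Section 4 states the results, Section 5 gives two illustrations, and Section 6 concludes. All proofs are in the supplementary materials at the end.

## 2. Background

Let $Y$ be uniform on $\{1,\dots,k\}$, with $k\ge2$. Given $Y=j$, let $\boldsymbol X$ have law $\mathsf P_j$ and positive density $p_j$. Write $\bar{\mathsf P}$ and $\bar p$ for the marginal law and density, and $\eta_j=p_j/(k\bar p)$ for the conditional class probability. Acceptance regions $C_1,\dots,C_k$ define the classifier $\phi(\boldsymbol x)=\{j:\boldsymbol x\in C_j\}$. The least ambiguous regions solve

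$$
\min\ \mathsf E|\phi(\boldsymbol X)|=\sum_{j=1}^k\bar{\mathsf P}(C_j)\quad\text{subject to}\quad \mathsf P_j(C_j)\ge1-\alpha,\quad j=1,\dots,k. \tag{1}
$$

**Definition 1** (*Bayes acceptance regions*). The Bayes region for class $j$ is an upper level set of $\eta_j$ with $\mathsf P_j$-probability $1-\alpha$, with ties split if necessary.

These regions solve (1) by the Neyman–Pearson lemma (Sadinle, Lei, and Wasserman 2019), since $\bar{\mathsf P}(C)=\mathsf E_j[\mathbb 1_C/(k\eta_j)]$. In particular, the optimal value depends only on the law of each $\eta_j(\boldsymbol X)$ under $\mathsf P_j$.

## 3. Class Representations for Set-Valued Classification

### 3.1. Formulation

We regard $\boldsymbol X$ as the output of a discriminant function. A *representation* of strength $\mu>0$ is a list $V=(\boldsymbol v_1,\dots,\boldsymbol v_k)$ of vectors, in any finite dimension, with $\|\boldsymbol v_j\|\le\mu$. It specifies $\mathsf P_j=N(\boldsymbol v_j,\mathbf I)$. Let $A(V)$ be the value of (1), and put

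$$
A^*(k)=\inf_V A(V).
$$

The value $A(V)$ depends only on the pairwise distances in $V$.

Throughout, $0<\alpha\le1/2$. Let $\varphi$, $\Phi$ and $\bar\Phi$ be the standard normal density, distribution function and upper tail. Define

$$
z=\Phi^{-1}(1-\alpha),\qquad \theta=\mu-z,\qquad \beta=\bar\Phi(\theta).
$$

Let $\mathsf Q=N(\boldsymbol 0,\mathbf I)$ be the law of pure noise. The Neyman–Pearson lemma gives, for every real $w$,

$$
\mathsf P_j(C)\ge\bar\Phi(w)\quad\Longrightarrow\quad \mathsf Q(C)\ge\bar\Phi(w+\mu). \tag{2}
$$

Thus every region allowed in (1) has $\mathsf Q(C_j)\ge\beta$.

### 3.2. Choices of Representation

Let $\boldsymbol w_1,\dots,\boldsymbol w_k$ be unit vectors with pairwise inner products $-1/(k-1)$. The *simplex representation* is $\boldsymbol v_j=\mu\boldsymbol w_j$, and $A^\Delta(k)$ denotes its Bayes ambiguity.

The angle-based regions $\{\boldsymbol x:\langle\boldsymbol x,\boldsymbol w_j\rangle\ge-\varepsilon\}$ have coverage exactly $1-\alpha$ when $\varepsilon=z-\mu$. Their ambiguity $A^{\rm ang}(k)$ satisfies

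$$
1-\alpha\le A^*(k)\le A^\Delta(k)\le A^{\rm ang}(k)=1-\alpha+(k-1)\bar\Phi\Big(\frac{k\mu}{k-1}-z\Big)\le1-\alpha+k\beta. \tag{3}
$$

A *grouped simplex* divides the classes into $m\le k$ groups of size at most $\lceil k/m\rceil$. Each group is placed at one vertex of an $m$-vertex simplex. Every class in group $g$ uses the Bayes region $C_g$ of the $m$-class problem. With group sizes $n_g$, the ambiguity is $k^{-1}\sum_{g,h}n_gn_h\mathsf P_h(C_g)$, where $\mathsf P_h$ is the law of group $h$. Hence

$$
A^*(k)\le\Big(1+\frac mk\Big)^2\,\frac km\,A^\Delta(m). \tag{4}
$$

### 3.3. Relation with List Decoding

If $|\phi(\boldsymbol x)|\le L$ for all $\boldsymbol x$, then (2) gives $L\ge\sum_j\mathsf Q(C_j)\ge k\beta$. This is the hypothesis-testing converse of Polyanskiy, Poor, and Verdú (2010), applied to lists.

The argument does not bound ambiguity, because the expected size under $\bar{\mathsf P}$ can be much smaller than under $\mathsf Q$. The usual repair is to discard predictions with more than $A(V)/t$ labels, which costs at most $t$ in average coverage. Since $\beta$ is convex in $\alpha$, this yields

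$$
A(V)\ge t\,k\,\bar\Phi\{\mu-\Phi^{-1}(1-\alpha-t)\}.
$$

For large $\mu$, the best choice of $t$ gives only order $k\beta/\mu$.

## 4. Theoretical Studies

We first give two exact bounds. We then find the optimal ambiguity for strong signals, and finally consider weak and fixed signals.

### 4.1. Exact Bounds on the Ambiguity

**Theorem 1.** For every $k\ge2$, $\mu>0$ and $0<\alpha\le1/2$, every representation of strength $\mu$ satisfies

$$
A(V)\ \ge\ \alpha\,k\,\bar\Phi(\mu-z).
$$

Consequently, $A^\Delta(k)\le A^{\rm ang}(k)\le 1-\alpha+A^*(k)/\alpha$.

Letting the set size adapt to the observation can therefore improve on the bounded-size limit $k\beta$ by at most a factor $1/\alpha$. The next result shows that half-spaces cannot improve on the angle-based classifier once the signal is moderately strong.

**Theorem 2.** Suppose that $\mu\ge z$ and $\beta+4\mu\varphi(\theta)\le1-\alpha$. For every $k\ge2$, the minimum of (1) over all representations and all half-space acceptance regions is $A^{\rm ang}(k)$.

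For $\alpha=0.05$, the condition holds whenever $\mu\ge3.6$.

### 4.2. The Optimal Ambiguity for Strong Signals

Measure the number of classes on the scale

$$
y=\frac{\log k}{\mu}-\frac\mu2 .
$$

**Theorem 3.** Fix $\alpha$. As $\mu\to\infty$, uniformly in $k\ge2$,

$$
A^*(k)=(1+o(1))\,\{1-\alpha+\alpha\,k\beta\}, \tag{5}
$$

$$
A^\Delta(k)=(1+o(1))\,\{1-\alpha+\Phi(y)\,k\beta\}, \tag{6}
$$

$$
\frac{A^\Delta(k)}{A^*(k)}=\max\Big\{1,\frac{\Phi(y)}{\alpha}\Big\}+o(1). \tag{7}
$$

With $m=\lceil\mu/\beta\rceil$, the value in (5) is attained by the simplex if $k\le\mu m$, and by the grouped simplex with $m$ groups otherwise.

It follows that neither constant in Theorem 1, $\alpha$ or $1/\alpha$, can be improved. The simplex is asymptotically optimal exactly when $\limsup y\le-z$. This includes every regime in which its ambiguity stays bounded.

The formulas have a simple interpretation. A Bayes classifier lists wrong labels mainly when the true class fails to dominate the conditional probabilities. For the simplex, this happens with probability about $\Phi(y)$. Grouping reduces the number of distinct competitors until this probability is about $\alpha$. Wrong groups are then listed mainly on observations whose true label is missed anyway.

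### 4.3. Weak and Fixed Signals

The simplex also fails outside the strong-signal limit.

**Theorem 4.**

(i) Let $\alpha<1/2$, and let $\boldsymbol a_1,\dots,\boldsymbol a_k$ be unit vectors that sum to zero. As $\mu\to0$,

$$
A(\mu\boldsymbol a_1,\dots,\mu\boldsymbol a_k)=k(1-\alpha)-k\varphi(z)\mu-\frac{z\varphi(z)\mu^2}{2}\Big\{k+\frac1k\sum_{j,l}\langle\boldsymbol a_j,\boldsymbol a_l\rangle^2\Big\}+o(\mu^2).
$$

Every such arrangement other than the regular simplex is strictly less ambiguous than the simplex for small $\mu$. In particular, for each $k\ge4$, we have $A^*(k)<A^\Delta(k)$ when $\mu$ is small.

(ii) Let $\alpha\le0.3$. For every fixed $\mu>0$,

$$
\limsup_{k\to\infty}\frac{A^*(k)}k<\beta=\lim_{k\to\infty}\frac{A^\Delta(k)}k .
$$

**Remark 1.** Problem (1) permits empty predictions, whereas Wang and Qiao (2022) exclude them by requiring $\varepsilon\ge0$. The optimal regions in Theorem 2 have $\varepsilon\le0$. For unrestricted regions the distinction is minor. An empty prediction misses the true label, so filling all empty predictions adds at most $\alpha$ to the ambiguity. The lower bound in Theorem 1, the limiting factor $1/\alpha$ and Theorem 4(ii) are unaffected. The competitors in the proof of Theorem 4(i) are angle-based with $\varepsilon>0$, so they never predict the empty set.

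## 5. Numerical Illustrations

Both examples evaluate closed formulas at $\alpha=0.05$.

*Example 1 (Weak signal).* Let $\mu=1$, so that $\varepsilon=0.645$. With four classes, the angle-based classifier on the tetrahedron has ambiguity $2.82$. Placing two classes at each end of a diameter gives $2\{1-\alpha+\bar\Phi(2-z)\}=2.62$. For large $k$, two groups give about $0.66k$, while even the Bayes classifier on the simplex gives about $0.74k$.

*Example 2 (Many classes).* Let $\mu=3$ and $k=1000$. The angle-based classifier has ambiguity $88.1$, and a classifier of fixed size needs at least $88$ labels. By Theorem 1, no representation and no classifier can have ambiguity below $4.38$.

## 6. Conclusion

In the Gaussian model, the simplex is the right representation for half-space regions under a moderately strong signal. For unrestricted regions it is within a factor $1/\alpha$ of optimal, up to one label, and that factor is sharp. The factor is a limit, and we do not claim that it is reached at moderate signal strength.

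The model is idealized, since it assumes equal priors and isotropic noise that does not depend on the representation. The exact minimizer for given $k$ and $\mu$ remains open. So does the exact order of $A^*(k)-(1-\alpha)$ when $k\beta\to0$.

## Supplementary Materials

We use two published results.

*Ehrhard's (1983) inequality.* If $\mathsf P$ is a Gaussian measure with identity covariance, $C$ and $D$ are nonempty closed convex sets, and $0<\lambda<1$, then

$$
\Phi^{-1}\{\mathsf P(\lambda C+(1-\lambda)D)\}\ge\lambda\Phi^{-1}\{\mathsf P(C)\}+(1-\lambda)\Phi^{-1}\{\mathsf P(D)\}.
$$

We apply it only to sets of positive measure. Its consequence for quantiles of concave functions is standard; see, for example, Paouris and Valettas (2018).

*The normal hazard rate* (Sampford 1953). The function $H=\varphi/\bar\Phi$ is convex on $\mathbb R$, and $0<H'<1$.

Since $(\log H)'(x)=H(x)-x$, the function $H(x)-x$ is positive and decreasing. Writing $M(x)=1/H(x)=\int_0^\infty e^{-xt-t^2/2}\,dt$, we obtain

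$$
M(x+\delta)\ge M(x)\,e^{-\{H(x)-x\}\delta},\qquad\delta\ge0. \tag{8}
$$

Put $m_1=H(z)-z$ and $m_2=H(\theta)-\theta$.

### S.1. Reduction to One Dimension

**Lemma 1.** For every representation $V$, there is a concave nondecreasing function $u:\mathbb R\to(-\infty,\log k]$ such that

$$
\int e^{-u(w)}\varphi(w)\,dw\le1,\qquad \int e^{u(w)}\varphi(w+\mu)\,dw\le1,\qquad A(V)\ge k\int_{-z}^\infty e^{-u(w)}\varphi(w)\,dw. \tag{9}
$$

*Proof.* Let $I_j=\log(p_j/\bar p)\le\log k$. This function is concave, because $\bar p/p_j$ is a positive combination of exponentials of affine functions. Define

$$
u_j(w)=\max\{t:\mathsf P_j(I_j\ge t)\ge\bar\Phi(w)\}.
$$

Then $u_j$ is finite and nondecreasing. For a standard normal $G$, the variable $u_j(G)$ has the law of $I_j$ under $\mathsf P_j$.

Apply Ehrhard's inequality to the convex sets $\{I_j\ge u_j(w)\}$ and $\{I_j\ge u_j(w')\}$. By concavity of $I_j$,

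$$
\mathsf P_j\{I_j\ge\lambda u_j(w)+(1-\lambda)u_j(w')\}\ge\bar\Phi\{\lambda w+(1-\lambda)w'\}.
$$

Hence $u_j$ is concave.

The identity $\mathsf E_je^{-I_j}=1$ and Definition 1 give

$$
\int e^{-u_j}\varphi=1,\qquad A(V)=\sum_j\int_{-z}^\infty e^{-u_j}\varphi .
$$

Define $\tilde u_j$ in the same way as $u_j$, with $\mathsf Q$ in place of $\mathsf P_j$. By (2), $\tilde u_j(w+\mu)\ge u_j(w)$. Therefore

$$
\frac1k\sum_j\int e^{u_j(w)}\varphi(w+\mu)\,dw\le\frac1k\sum_j\mathsf E_{\mathsf Q}e^{I_j}=1,
$$

where we used $k^{-1}\sum_je^{I_j}\equiv1$. Take $u=k^{-1}\sum_ju_j$. The inequalities $e^{\pm u}\le k^{-1}\sum_je^{\pm u_j}$ give (9). ∎

For this $u$, define

$$
B=\int_{-z}^\infty e^{-u}\varphi,\qquad c=e^{-u(-z)}\varphi(z).
$$

Let $q_-$ and $q_+$ be the integrals of $e^{u(w)}\varphi(w+\mu)$ over $w<-z$ and $w>-z$. Both are positive, and $q_-+q_+\le1$.

**Lemma 2.** There is a number $\delta\ge0$ with the following properties.

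(a) $e^{-u(t-z)}\varphi(t-z)\ge c\,e^{-(\theta+\delta)t-t^2/2}$ for all $t\ge0$.

(b) $c\,q_-\ge\alpha\varphi(\theta)e^{-m_1\delta}$.

(c) If $\delta>0$, then $q_-\ge\alpha\exp\{(\theta-m_1)\delta+\delta^2/2\}$.

*Proof.* Let $\ell_\kappa(w)=u(-z)+\kappa(w+z)$, and set

$$
J(\kappa)=\int_{-\infty}^{-z}e^{-\ell_\kappa}\varphi,\qquad J_u=\int_{-\infty}^{-z}e^{-u}\varphi .
$$

The function $J$ is continuous and increases strictly to infinity. Let $\kappa$ be the least number with $\kappa\ge\mu$ and $J(\kappa)\ge J_u$. Put $\delta=\kappa-\mu$ and $\ell=\ell_\kappa$.

Let $\sigma$ be the left derivative of $u$ at $-z$. Concavity gives $u\le\ell_\sigma$, so $J(\sigma)\le J_u$ and $\sigma\le\kappa$. Thus $u\le\ell$ on $[-z,\infty)$, which is (a).

On $(-\infty,-z]$, the function $u-\ell$ is concave and vanishes at $-z$. So either it is nonnegative throughout, or there is $w_1\le -z$ such that it is nonnegative on $[w_1,-z]$ and negative to the left of $w_1$. In the second case, consider

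$$
\omega(w)=e^{u(w)+\ell(w)}\varphi(w+\mu)/\varphi(w).
$$

This function is nondecreasing, because $u$ is nondecreasing and $\kappa\ge\mu$. Hence

$$
\int_{-\infty}^{-z}(e^u-e^\ell)\varphi(w+\mu)\,dw=\int_{-\infty}^{-z}(e^{-\ell}-e^{-u})\,\omega\,\varphi\ \ge\ \omega(w_1)\{J(\kappa)-J_u\}\ge0 .
$$

In both cases, therefore,

$$
q_-\ge\int_{-\infty}^{-z}e^{\ell(w)}\varphi(w+\mu)\,dw=e^{u(-z)}\varphi(\theta)M(z+\delta).
$$

Multiply by $c$, and use (8) and $\varphi(z)M(z)=\alpha$. This proves (b).

If $\delta>0$, then $J(\kappa)=J_u$. Since $u\le\ell$ on $[-z,\infty)$,

$$
1\ge\int e^{-u}\varphi\ge\int e^{-\ell}\varphi=\frac{c}{\varphi(\theta+\delta)} .
$$

Substituting $c\le\varphi(\theta+\delta)$ in (b) gives (c). ∎

### S.2. Proof of Theorem 1

By (9) and (3), it suffices to show that $B\ge\alpha\beta$. Suppose that $B<\alpha\beta$. Put

$$
a=H(z),\qquad b=H(\theta),\qquad h=H\{(\theta-z)/2\},
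$$

so that $\alpha\beta=\varphi(z)\varphi(\theta)/(ab)$.

*Step 1: an upper bound on $q_-$.* The Cauchy–Schwarz inequality gives

$$
Bq_+\ge\Big\{\int_0^\infty\sqrt{\varphi(t-z)\varphi(t+\theta)}\,dt\Big\}^2=\frac{\varphi(z)\varphi(\theta)}{h^2}.
$$

Hence $q_+>ab/h^2$. We have $h\le b$ because $\theta+z=\mu>0$. Since $q_+\le1$, it follows that $h>a$, that is, $\theta>3z$. In particular, $b>a$ and $m_2\le m_1$.

As $z\ge0$ and $H$ is increasing and convex, we also have $h\le H\{(\theta+z)/2\}\le(a+b)/2$. Thus $h^2\le b(a+b)/2$ and $q_+>2a/(a+b)$. Therefore

$$
q_-<\frac{b-a}{b+a}. \tag{10}
$$

*Step 2: a lower bound on $q_-$.* Integrating Lemma 2(a) gives

$$
cM(\theta+\delta)\le B<\alpha\varphi(\theta)M(\theta).
$$

By (8), $c<\alpha\varphi(\theta)e^{m_2\delta}$. Lemma 2(b) then yields

$$
q_->e^{-(m_1+m_2)\delta}. \tag{11}
$$

Since $q_-\le1$, we must have $\delta>0$, and Lemma 2(c) applies.

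*Step 3: the case $\theta\ge m_1$.* Let $\delta_0=b^{-1}\log(1/\alpha)$. If $\delta\le\delta_0$, then (11) gives $q_-\ge e^{-(m_1+m_2)\delta_0}$. If $\delta>\delta_0$, then Lemma 2(c) and $b=\theta+m_2$ give the same bound:

$$
q_-\ge\alpha e^{(\theta-m_1)\delta_0}=e^{-(m_1+m_2)\delta_0}.
$$

For $x\le z$ we have $H'(x)\ge m_1H(x)$. Hence

$$
m_1\log(1/\alpha)=m_1\int_{-\infty}^zH\le\int_{-\infty}^zH'=a .
$$

It follows that $q_-\ge e^{-2a/b}$. But $e^{-2x}\ge(1-x)/(1+x)$ for $0\le x<1$, and taking $x=a/b$ contradicts (10).

*Step 4: the case $\theta<m_1$.* Here $0\le3z<\theta<m_1\le H(0)=\sqrt{2/\pi}<0.8$. Thus $\alpha>\bar\Phi(0.27)>0.39$. Lemma 2(c) gives

$$
q_-\ge\alpha e^{-m_1^2/2}>0.39\,e^{-1/\pi}>0.28 .
$$

On the other hand, $a\ge H(0)>0.797$ and $b<H(0.8)<1.37$, so (10) gives $q_-<0.27$. This contradiction completes the proof. ∎

### S.3. Proof of Theorem 2

Let $C_j$ have inward unit normal $\boldsymbol a_j$. Shrinking it if necessary, we may assume that its coverage is exactly $1-\alpha$. Put

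$$
t_{jl}=\langle\boldsymbol v_j-\boldsymbol v_l,\boldsymbol a_j\rangle\ge-2\mu,\qquad f(t)=\bar\Phi(t-z).
$$

The ambiguity is $1-\alpha+k^{-1}\sum_{j\ne l}f(t_{jl})$. With $\bar{\boldsymbol v}$ the average of the means,

$$
\sum_{j\ne l}t_{jl}=k\sum_j\langle\boldsymbol v_j-\bar{\boldsymbol v},\boldsymbol a_j\rangle\le k\Big(k\sum_j\|\boldsymbol v_j-\bar{\boldsymbol v}\|^2\Big)^{1/2}\le k^2\mu .
$$

So the average of the $t_{jl}$ over $j\ne l$ is at most $t_0=k\mu/(k-1)$, and $t_0\in[\mu,2\mu]$.

Let $T$ be the tangent to $f$ at $t_0$. Since $f$ is convex on $[z,\infty)$ and $t_0\ge z$, we have $T\le f$ there. Moreover,

$$
T(-2\mu)\le\beta+4\mu\varphi(\theta)\le1-\alpha\le f(-2\mu).
$$

As $f$ is concave on $[-2\mu,z]$, we have $T\le f$ on that interval too. Because $T$ is decreasing, the average of the $f(t_{jl})$ is at least $f(t_0)$. The ambiguity is therefore at least $A^{\rm ang}(k)$, and the angle-based regions attain this value. ∎

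### S.4. Proof of Theorem 3

*Step 1: the lower bound in (5).* Take any $V$. Lemma 2(c) and $q_-\le1$ give $\delta\le\log(1/\alpha)/(\theta-m_1)$ for large $\mu$, so $\delta\to0$. Lemma 2(b) then gives $c\ge(1-o(1))\alpha\varphi(\theta)$.

Let $\tau=\mu^{-1/2}$. In the last integral of (9), use Lemma 2(a) on $[-z,\tau-z]$ and $u\le\log k$ beyond it. This gives

$$
A(V)\ge kc\int_0^\tau e^{-(\theta+\delta)t-t^2/2}\,dt+\bar\Phi(\tau-z).
$$

The integral is $(1+o(1))/\theta$, and $\beta\sim\varphi(\theta)/\theta$. Hence $A(V)\ge(1-o(1))(\alpha k\beta+1-\alpha)$, uniformly in $k$ and $V$.

*Step 2: a formula for the simplex.* Let $\nu=\mu\sqrt{k/(k-1)}$. The simplex has the same pairwise distances as $k$ orthogonal vectors of length $\nu$, so we may use those as means. Under class 1,

$$
\frac1{\eta_1}=1+kZe^{-\nu G_1-\nu^2/2},\qquad Z=\frac1k\sum_{l=2}^ke^{\nu G_l-\nu^2/2},
$$

where $G_1,\dots,G_k$ are independent standard normal variables. Thus

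$$
A^\Delta(k)=1-\alpha+kD,\qquad D=\min_{\Pr(C)\ge1-\alpha}\mathsf E\big[\mathbb 1_CZe^{-\nu G_1-\nu^2/2}\big]. \tag{12}
$$

Intersect $C$ with $\{Z\ge r\}$ and apply the Neyman–Pearson lemma. Whenever $r>0$ and $\Pr(Z<r)<1-\alpha$, we get

$$
D\ge r\,\bar\Phi\big[\nu-\Phi^{-1}\{1-\alpha-\Pr(Z<r)\}\big]. \tag{13}
$$

To prove (6) uniformly, it suffices to treat sequences along which $y\to y_0\in[-\infty,\infty]$. Note that

$$
\log(k\beta)=\mu(y+z)-\log\mu+O(1). \tag{14}
$$

If $y_0<-z$, then $k\beta\to0$, and (6) follows from (3).

Assume from now on that $y_0\ge-z$, and put $\rho=\Phi(y_0)\ge\alpha$. Eventually $k\ge e^{\mu^2/3}$, and $\nu-\mu=O(\mu/k)$. Replacing $\mu$ by $\nu$ therefore changes $y$ by $o(1)$ and $\beta$ by a factor $1+o(1)$. We may thus write $\mu$ for $\nu$ in Steps 3 and 4, where we show that $D\sim\rho\beta$.

*Step 3: the limit of $Z$.* We use the truncation argument familiar from the random energy model (Bovier, Kurkova, and Löwe 2002; Ben Arous, Bogachev, and Molchanov 2005). For fixed $t$, let $Z_t$ be the part of $Z$ contributed by the terms with $G_l\le\mu+t$. Each such term is at most $e^{-\mu(y-t)}$, so

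$$
\mathsf EZ_t=(1-1/k)\Phi(t),\qquad \operatorname{Var}Z_t\le e^{-\mu(y-t)}.
$$

Given $r<\rho$, choose $t<y_0$ with $\Phi(t)>r$. Chebyshev's inequality gives

$$
\Pr(Z<r)=o(1/\mu). \tag{15}
$$

If $y_0$ is finite and $t>y_0$, then

$$
\Pr(Z\ne Z_t)\le k\bar\Phi(\mu+t)\le e^{-\mu(t-y)}\to0 .
$$

Letting $t\downarrow y_0$ shows that $\limsup\mathsf E\min(Z,2)\le\rho$. If $y_0=\infty$, the same bound follows from $\mathsf EZ\le1$. Together with (15), this proves that $Z\to\rho$ in probability.

*Step 4: the limit of $D$.* By (13) and (15), for every $0<r<\rho$,

$$
D\ge r\,\bar\Phi\{\theta+o(1/\mu)\}=(r-o(1))\beta .
$$

For the upper bound, let $\xi=\max\{0,\log(Z/\rho)\}$. Then $\xi\to0$ in probability and $\mathsf Ee^\xi\le1+1/\rho$, so $\mathsf E\xi\to0$. Fix $\epsilon>0$, and put

$$
z'=z+\epsilon/\mu,\qquad S=\xi/\mu,\qquad C=\{G_1\ge S-z'\}.
$$

Since $G_1$ is independent of $Z$, for large $\mu$ we have

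$$
\Pr(C)=\mathsf E\Phi(z'-S)\ge\Phi(z')-\mathsf E\xi/\mu\ge1-\alpha .
$$

Now $Z\le\rho e^{\mu S}$. Also $\bar\Phi(x+s)\le\bar\Phi(x)e^{-xs-s^2/2}$ for $s\ge0$, because $M$ is decreasing. Hence

$$
D\le\mathsf E\{Z\,\bar\Phi(\mu-z'+S)\}\le\rho\,\bar\Phi(\mu-z')\,\mathsf Ee^{z'S-S^2/2}.
$$

The last expectation tends to 1 by bounded convergence, and $\bar\Phi(\mu-z')/\beta\to e^\epsilon$. Letting $\epsilon\downarrow0$ proves (6).

*Step 5: conclusion.* Let $m=\lceil\mu/\beta\rceil$. If $k\le\mu m$, then $k\beta\le2\mu^2$ for large $\mu$. By (14), $\Phi(y)\le\alpha+o(1)$, so (6) matches the bound of Step 1.

If $k>\mu m$, apply the preceding case to $m$ classes and use (4). The grouped simplex has ambiguity at most

$$
(1+o(1))\,\frac km\,(1-\alpha+\alpha m\beta)=(1+o(1))\,\alpha k\beta .
$$

This proves (5).

Finally, take a sequence with $y\to y_0$. By (14), $k\beta\to0$ if $y_0<-z$, and $k\beta\to\infty$ if $y_0>-z$. If $y_0=-z$, then $\Phi(y)\to\alpha$. In each case, (5) and (6) give (7). ∎

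### S.5. Proof of Theorem 4

*Part (i).* Under class $j$, write $\boldsymbol X=\mu\boldsymbol a_j+\boldsymbol g$ and $G=\langle\boldsymbol a_j,\boldsymbol g\rangle$. Since $\sum_l\boldsymbol a_l=\boldsymbol 0$, Taylor's theorem gives

$$
\bar p/p_j=1-\mu G+\mu^2R_\mu ,
$$

where $|R_\mu|\le R$ for all $\mu\le1$ and some integrable $R$.

Let $C$ be the Bayes region and let $C'=\{G\ge-z\}$. Both have $\mathsf P_j$-probability $1-\alpha$. Hence

$$
\begin{aligned}
0\le\bar{\mathsf P}(C')-\bar{\mathsf P}(C)&=\mathsf E_j\big[\{\mu^2R_\mu-\mu(G+z)\}(\mathbb 1_{C'}-\mathbb 1_C)\big]\\
&\le\mu^2\,\mathsf E\,(R-|G+z|/\mu)_+=o(\mu^2)
\end{aligned}
$$

by dominated convergence. Up to $o(\mu^2)$, the Bayes ambiguity therefore equals that of the half-spaces, which is

$$
\frac1k\sum_{j,l}\Phi\{z-\mu(1-\langle\boldsymbol a_j,\boldsymbol a_l\rangle)\}.
$$

Expanding $\Phi$ and using $\sum_{j,l}\langle\boldsymbol a_j,\boldsymbol a_l\rangle=0$ gives the stated formula.

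The off-diagonal inner products sum to $-k$. Their sum of squares is smallest exactly when they are all equal, that is, for the simplex. Since $z>0$, the comparison follows. For $k\ge4$, the regular planar $k$-gon is a competitor.

*Part (ii).* For fixed $\mu$, the variable $Z$ in (12) has mean tending to 1 and variance at most $e^{\nu^2}/k$. Thus (13) and (3) give $A^\Delta(k)/k\to\beta$. By (4), it remains to find one $m$ with $A^\Delta(m)<m\beta$.

Use $m$ orthogonal means of length $\nu=\mu+\mu/(2m)+O(m^{-2})$, placed on the coordinate axes. Put

$$
s=\frac{e^{\mu^2}-1}{\mu^2},\qquad W=\frac1{\mu m}\sum_{l=2}^m\big(e^{\mu X_l-\mu^2/2}-1\big),\qquad C_1=\{X_1\ge\nu-z_m+W\},
$$

where $z_m$ is chosen so that $\mathsf P_1(C_1)=1-\alpha$. Define the other regions by symmetry.

Under both $\mathsf P_1$ and $\mathsf P_2$, the variable $W$ is independent of $X_1$ and satisfies

$$
\mathsf EW^2=s/m+O(m^{-2}),\qquad \mathsf E|W|^3=O(m^{-3/2}).
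$$

Its mean is $0$ under $\mathsf P_1$ and $\mu s/m+O(m^{-2})$ under $\mathsf P_2$. A Taylor expansion of $\mathsf E_1\Phi(z_m-W)=\Phi(z)$ gives $z_m=z+sz/(2m)+o(1/m)$. A second expansion gives

$$
\mathsf P_2(C_1)=\mathsf E_2\bar\Phi(\nu-z_m+W)=\beta-\frac{\varphi(\theta)}m\Big(\frac\mu2-\frac{sz}2+\mu s-\frac{s\theta}2\Big)+o(1/m).
$$

The bracket equals $\mu(1+s)/2$. Since $A^\Delta(m)\le1-\alpha+(m-1)\mathsf P_2(C_1)$,

$$
\limsup_{m\to\infty}\{A^\Delta(m)-m\beta\}\le\int_{-z}^\theta\varphi-\mu\varphi(\theta)\frac{1+s}2\le\mu\varphi(\theta)\Big(e^{\theta_+^2/2}-\frac{1+s}2\Big),
$$

where $\theta_+=\max(\theta,0)$.

It remains to see that the right side is negative. Jensen's inequality gives $s=\int_0^1e^{t\mu^2}dt\ge e^{\mu^2/2}$, and $\alpha\le0.3$ gives $\theta\le\mu-1/2$. If $\mu\le1.7$, then $\theta_+^2<\mu^2/2$, so

$$
e^{\theta_+^2/2}<\sqrt s\le(1+s)/2 .
$$

If $\mu>1.7$, then

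$$
e^{\theta_+^2/2}\le s\,e^{-\mu/2+1/8}<s/2 .
$$

Hence $A^\Delta(m)<m\beta$ for all large $m$. ∎
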